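# A Glivenko–Cantelli Theorem for Regression Errors with Many Regressors, Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many regressors a linear model can have before its error distribution ceases to be estimable. The errors are i.i.d., with no moment conditions. The design is fixed and arbitrary, with rank at most $p_n$. For distributions whose characteristic function has no real zeros, consistent estimation up to location, uniformly over designs and coefficients, is possible if and only if $\limsup p_n/n<1/2$. For the class of all distributions, it is possible if and only if $p_n/n\to0$. One estimator attains both limits. Its error probability is exponentially small, and it stays consistent when an adversary replaces $o(n)$ responses. The proof combines a sample split based on matroid theory, entropy inequalities and a dimension-free form of Wiener's Tauberian theorem. We apply the result to marked and weighted error distributions and to testing the reference distribution used in outlier detection.

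**Keywords:** Error distribution, Heavy tails, Kotlarski's lemma, Many regressors, Marked and weighted empirical distributions, Outliers, Robust statistics.

**JEL classification:** C01, C13, C14

## 1 Introduction

Outlier detection in regression rests on the distribution of the errors. That distribution sets the cut-off, the rate of false detections, or gauge, and the bias corrections needed after outliers have been removed; see Johansen and Nielsen (2016). We ask when it can be learned from the data.

Consider the model
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with i.i.d. errors from a distribution $\mathsf F$. Berenguer-Rico, Johansen and Nielsen (2019) prove uniform consistency of marked and weighted empirical distributions of residuals, for a broad class of regressors and under weak moment conditions. Their theory has a fixed number of regressors and starts from a consistent estimator of $\beta$. With fixed effects, or with many indicator variables, the number of regressors $p$ can be proportional to $n$. The errors of the fitted values then do not vanish, and the residual distribution is in general inconsistent (Bickel and Freedman, 1983).

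We give necessary and sufficient conditions under which *some* estimator recovers $\mathsf F$, up to location, for every fixed design of rank at most $p_n$. For distributions with a zero-free characteristic function, the condition is
$$\limsup_{n\to\infty}p_n/n<1/2. \tag{1.2}$$
This class contains the normal, stable and Student distributions, and distributions with arbitrarily heavy tails. For the class of all distributions, the condition is $p_n/n\to0$. In both cases consistency survives the replacement of $o(n)$ responses by arbitrary values. Nothing is assumed about leverage or conditioning.

The number one half is familiar. With two observations per fixed effect, as in Neyman and Scott (1948), $\mathsf F$ cannot be told from its mirror image. With three, it is identified by the lemma of Kotlarski (1967). Our main contribution is that (1.2) suffices for every design, without moments and in the presence of outliers. We also show that the strict inequality is needed: heavy tails defeat every estimator even when, for instance, $n-2p_n\sim n/\log\log n$.

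Earlier work follows three lines. First, residual distributions can be used directly when $p/n\to0$; see Bickel and Freedman (1983) and Mammen (1996). Second, in the proportional regime, El Karoui and Purdom (2018) propose to deconvolve leave-one-out prediction errors. This relies on a Gaussian or elliptical type of random design. The recent bootstrap of Liang and Ma (2026) also concerns random designs. Third, one can work with linear forms in the errors. Cumulants, when they exist, can be estimated from least squares residuals (Anscombe, 1961; McCullagh and Pregibon, 1987). Characteristic functions can be recovered from many replications of a bounded number of linear forms; see Rao (1971), Li and Vuong (1998), Bonhomme and Robin (2010), Arellano and Bonhomme (2012) and Evdokimov and White (2012).

The third line does not reach our setting. In a general design each least squares residual involves all the errors. With heavy tails these residuals need not be tight, and one outlier can corrupt them all. Trimming does not reduce the problem to bounded errors, since noisy fitted values do not reveal exactly which errors are large. We therefore work with non-linear predictors. The main difficulty is to show that the characteristic functions of their prediction errors stay away from zero at any given frequency, uniformly over designs.

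The results complement those of Berenguer-Rico, Johansen and Nielsen (2019) and do not contain them. Our regressors are strictly exogenous, so lagged dependent variables are excluded. Our estimator shows what is statistically possible and is not computationally practical.

In §2 we define the estimator and collect the tools. The consistency results and their converses are in §3, and applications are in §4. The Appendix has the longer proofs.

## 2 Model and main tools

Write (1.1) as $y=X\beta+\varepsilon$. The matrix $X$ is deterministic, with $n$ rows, rank at most $p_n\le n$ and column space $V$. A random design independent of $\varepsilon$ is covered by conditioning. The errors are i.i.d. with distribution $\mathsf F$ and characteristic function $\varphi$. We observe $y+\omega$, where the contamination $\omega$ may depend on $X$, $\beta$ and $\varepsilon$ in any way. Its size is
$$\|\omega\|_*=n^{-1}\textstyle\sum_{i=1}^n\min(|\omega_i|,1).$$
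Replacing $k$ responses gives $\|\omega\|_*\le k/n$.

Let $\rho(\mathsf F,\mathsf G)$ be the infimum of $\mathsf E\min(|u-u'|,1)$ over couplings of $u\sim\mathsf F$ and $u'\sim\mathsf G$. This metrizes weak convergence. Location is confounded with an intercept, so we use
$$d(\mathsf F,\mathsf G)=\inf_{\mu\in\mathbb R}\rho\{\mathsf F,\mathsf G(\cdot-\mu)\},$$
which vanishes exactly when $\mathsf G$ is a translate of $\mathsf F$. To measure what can be seen through the design, define
$$D_X(y,y')=\inf_{v\in V}\|y-y'-v\|_*,\qquad W_X(\mathsf F,\mathsf G)=\inf\mathsf E D_X(\varepsilon,\varepsilon'). \tag{2.1}$$
The last infimum is over couplings of $\varepsilon\sim\mathsf F^n$ and $\varepsilon'\sim\mathsf G^n$. Thus $W_X$ is a transport distance on $\mathbb R^n/V$. It satisfies the triangle inequality and $W_X\le\rho$.

The estimator is a minimum distance estimator in the manner of Yatracos (1985). Enumerate as $\mathsf G_1,\mathsf G_2,\dots$ the distributions with finitely many rational atoms and rational weights. Then $\rho_n(\mathsf F)=\min_{k\le n}\rho(\mathsf F,\mathsf G_k)\to0$ for every $\mathsf F$. By transport duality, choose functions $f_{jl}$ on $\mathbb R^n$ with
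$$|f_{jl}(y)-f_{jl}(y')|\le D_X(y,y'),\qquad \mathsf E_{\mathsf G_j}f_{jl}(\varepsilon)-\mathsf E_{\mathsf G_l}f_{jl}(\varepsilon)=W_X(\mathsf G_j,\mathsf G_l).$$
Define $\hat{\mathsf F}_n(y)=\mathsf G_{\hat k}$, where $\hat k$ is the smallest minimizer over $k\le n$ of
$$\Delta_k(y)=\max_{j,l\le n}|f_{jl}(y)-\mathsf E_{\mathsf G_k}f_{jl}(\varepsilon)|. \tag{2.2}$$
The estimator depends on the data only through $X$ and the least squares residuals.

The analysis uses three tools. The *first tool* splits the sample so that many observations can be predicted from each of two disjoint sets. Two independent predictors of $x_i'\beta$ are also used by Kline, Saggio and Sølvsten (2020), for variance estimation.

**Lemma 2.1** *Let $X$ have rank $p$. There are disjoint index sets $A,B,C$ with $|C|\ge n-2p$ such that the rows in $A$ form a basis for the span of the rows in $A\cup B\cup C$, and so do the rows in $B$. Moreover, write $x_i=\sum_{j\in A}a_{ij}x_j$ for $i\in C$, and let $a_D=(a_{ij})_{i\in D,j\in A}$. Then*
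$$\det(I+a_Da_D')\le2^n\qquad\text{for all }D\subset C, \tag{2.3}$$
*and the same holds with $B$ in place of $A$.*

**Proof.** Let $r(S)$ be the rank of the rows in $S$. Choose $S$ to maximize $|S|-2r(S)$. Then $|S\setminus S'|\ge2\{r(S)-r(S')\}$ for all $S'\subset S$. By the theorem of Edmonds (1965), this condition is equivalent to $S$ containing two disjoint bases. Choose such bases $A,B$ to maximize the product of their volumes, and let $C=S\setminus(A\cup B)$. Then $|C|=|S|-2r(S)\ge n-2p$.

In absolute value, a minor of $a_C$ is the factor by which the volume of $A$ changes when some of its rows are exchanged for rows in $C$. By maximality it is at most one. The determinant in (2.3) is the sum of the squares of all minors of $a_D$, including the empty one. There are at most $2^n$ of them. ∎

The *second tool* is a set of standard entropy inequalities. Write $\mathsf{KL}(e\|\mathsf F^n)$ for the relative entropy of the law of $e$ with respect to $\mathsf F^n$, and $\mathsf I$ for mutual information. Let $\mathcal A_1\subset\dots\subset\mathcal A_{m+1}\subset\sigma(e)$, and let $U_k$ be $\mathcal A_{k+1}$ measurable with $|U_k|\le1$. The chain rule and the Pinsker and Jensen inequalities give, for any random element $Y$,
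$$m^{-1}\textstyle\sum_{k=1}^m\mathsf E|\mathsf E(U_k|\mathcal A_k,Y)-\mathsf E(U_k|\mathcal A_k)|\le\{2\mathsf I(e;Y)/m\}^{1/2}. \tag{2.4}$$
A random set $Z\subset\{1,\dots,n\}$ with $\mathsf E|Z|\le\delta n$, $\delta\le1/2$, has entropy at most $nh(\delta)$, where $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Finally, by Marton (1996), any $e$ can be coupled with $e^\circ\sim\mathsf F^n$ so that
$$\mathsf E\#\{j:e_j\ne e_j^\circ\}\le\{n\,\mathsf{KL}(e\|\mathsf F^n)/2\}^{1/2}. \tag{2.5}$$

The *third tool* is the Tauberian theorem of Wiener (1932). If the Fourier transform of an integrable function has no zeros, then finite linear combinations of its translates are dense in $L^1(\mathbb R)$.

## 3 Uniform consistency results

The argument has two parts. Theorem 3.1 shows that closeness in $W_X$ forces closeness in $d$. Theorem 3.2 shows that $\hat{\mathsf F}_n$ is always close to $\mathsf F$ in $W_X$.

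**Assumption 3.1** *One of the following holds:*

*(i) $\limsup p_n/n<1/2$ and $\varphi$ has no real zeros;*

*(ii) $\limsup p_n/n<1/2$, and $\mathsf F$ has all moments and is determined by them;*

*(iii) $p_n/n\to0$.*

**Remark 3.1** *Case (i) is the substantial one. It covers all infinitely divisible distributions and all scale mixtures of centred normal distributions. Case (ii) is a by-product of the proof and covers, for instance, all bounded errors. Case (iii) needs only a Vapnik–Chervonenkis argument.*

**Theorem 3.1** *Let Assumption 3.1 hold. For each $\eta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $X$ of rank at most $p_n$ and all distributions $\mathsf G$,*
$$W_X(\mathsf F,\mathsf G)\le c\quad\text{implies}\quad d(\mathsf F,\mathsf G)\le\eta.$$

The idea is as follows. For $i\in C$, the response $y_i$ and predictors from $A$ and $B$ are three independent measurements of $x_i'\beta$. Kotlarski's argument then gives a functional equation for $\varphi$, multiplied by the characteristic functions of the two prediction errors. Lemma A.1 keeps these factors away from zero at low frequencies. Lemmas A.2 and A.3 do so at every frequency. Lemma A.4 derives and solves the equation.

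**Theorem 3.2** *Let $\mathsf F$, $X$, $\beta$ and $u>0$ be arbitrary. With probability at least $1-2n^2\exp(-2nu^2)$, simultaneously for all $\omega\in\mathbb R^n$,*
$$W_X\{\mathsf F,\hat{\mathsf F}_n(y+\omega)\}\le3\rho_n(\mathsf F)+2\|\omega\|_*+2u.$$

Together these give the main result.

**Theorem 3.3** ***Glivenko–Cantelli theorem.*** *Let Assumption 3.1 hold. For each $\eta>0$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $X$ of rank at most $p_n$ and all $\beta$. On an event of probability at least $1-\exp(-cn)$,*
$$\sup_{\|\omega\|_*\le c}d\{\mathsf F,\hat{\mathsf F}_n(y+\omega)\}\le\eta.$$

**Proof of Theorem 3.3.** Let $c_*$ be the constant of Theorem 3.1. Apply Theorem 3.2 with $u=c_*/6$, and take $c=\min(u,u^2)$. For large $n$ we have $3\rho_n(\mathsf F)\le c_*/3$ and $2n^2\exp(-2nu^2)\le\exp(-cn)$. The bound in Theorem 3.2 is then at most $c_*$. ∎

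The restrictions on $p_n$ cannot be relaxed, even without contamination. Call a class of distributions *estimable* if there are estimators $\tilde{\mathsf F}_n(y,X)$ such that, for each $\mathsf F$ in the class and each $\eta>0$,
$$\sup_{X:\operatorname{rank}X\le p_n}\ \sup_\beta\ \mathsf P\{d(\mathsf F,\tilde{\mathsf F}_n)>\eta\}\to0.$$

**Theorem 3.4** ***Necessary and sufficient conditions.***

*(a) The class of distributions with zero-free characteristic function is estimable if and only if $\limsup p_n/n<1/2$.*

*(b) The class of all distributions is estimable if and only if $p_n/n\to0$.*

**Remark 3.2** *For necessity in (a), the design may have $n-2p_n$ as large as any given $o(n)$ sequence. We construct a normal mixture whose largest errors absorb the information in these surplus observations. Necessity in (b) uses a known type of example, in which two functions share their higher order autocorrelations; see Chazan and Weiss (1970) and Jaming and Kolountzakis (2003).*

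**Example 3.1** *Let the errors be Cauchy, and let $X$ be any matrix with $0.49n$ columns, such as worker and firm effects together with covariates. Let an adversary who sees the sample replace $n/\log n$ responses. Then $d(\mathsf F,\hat{\mathsf F}_n)\to0$ in probability, although the estimator is not told that the errors are heavy tailed.*

## 4 Application to outlier detection

Throughout this section the designs form an arbitrary sequence with ranks at most $p_n$, and $\hat{\mathsf F}_n$ is computed from $y+\omega$.

### 4.1 Marked and weighted error distributions

Huber-skip procedures use the truncated moments $\tau_q^c=\mathsf E\varepsilon_i^q1_{(|\varepsilon_i|\le c)}$ and a cut-off with a given exceedance probability $\gamma\in(0,1)$. These can be estimated without a reference distribution. Let $\hat{\mathsf F}_n^\circ$ be $\hat{\mathsf F}_n$ shifted to have smallest median zero. Let $\hat\tau_q^c$ be its truncated moments, and let $\hat c$ be the $1-\gamma$ quantile of the absolute value of a draw from it.

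**Theorem 4.1** *Let Assumption 3.1 hold and $\|\omega\|_*=\mathrm o_{\mathsf P}(1)$. Suppose $\mathsf F$ is continuous with unique median zero. Then:*

*(a) $\sup_{c\in\mathbb R}|\hat{\mathsf F}_n^\circ(c)-\mathsf F(c)|=\mathrm o_{\mathsf P}(1)$.*

*(b) For $q\in\mathbb N_0$, $c_1<\infty$ and deterministic weights with $n^{-1}\sum_{i=1}^nw_{in}^2=\mathrm O(1)$,*
$$\sup_{0\le c\le c_1}\big|n^{-1}\textstyle\sum_{i=1}^nw_{in}\{\varepsilon_i^q1_{(|\varepsilon_i|\le c)}-\hat\tau_q^c\}\big|=\mathrm o_{\mathsf P}(1).$$

*(c) $n^{-1}\sum_{i=1}^n1_{(|\varepsilon_i|>\hat c)}\to\gamma$ in probability.*

**Remark 4.1** *The theorem concerns the unobserved errors. When $p_n/n$ does not vanish, residuals have a different distribution, so applying $\hat c$ to residuals need not give gauge $\gamma$.*

### 4.2 Testing the reference distribution

Let $\mathcal F_0$ be a weakly compact family of distributions with zero-free characteristic functions. An example is the centred normal family with variance in a compact interval. Suppose $\|\omega\|_*\le b_n$ for a known sequence $b_n\to0$. For a level $a\in(0,1)$, let $u_n^2=\log(2n^2/a)/(2n)$. Reject $\mathsf F\in\mathcal F_0$ if
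$$W_X(\mathsf F_0,\hat{\mathsf F}_n)>3\rho_n(\mathsf F_0)+2b_n+2u_n\qquad\text{for all }\mathsf F_0\in\mathcal F_0.$$

**Theorem 4.2** *The test has level at most $a$ for every $n$, $X$ and $\beta$. If $\limsup p_n/n<1/2$, it is consistent against every distribution that is not a translate of a member of $\mathcal F_0$.*

## 5 Concluding remarks

Theorems 3.3 and 3.4 locate the limit of Glivenko–Cantelli theory for i.i.d. errors in arbitrary fixed designs. For zero-free characteristic functions the limit is two observations per parameter, plus a proportional margin. Within that limit, neither heavy tails nor a vanishing fraction of outliers prevents consistency.

We give no rate in $\eta$, and finding a fast algorithm is open. We also do not know whether symmetry of $\mathsf F$ raises the limit. It cannot raise it beyond $2/3$, as an example of Linnik's type shows; compare Kagan, Linnik and Rao (1973). For small $b>0$, Pólya's criterion shows that
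$$\varphi_\pm(t)=\exp[-|t|^{1/2}\{1\pm b\cos(\pi\log_4|t|)\}]$$
are characteristic functions. Both satisfy $\varphi_\pm(t)\varphi_\pm(t/4)^2=\exp(-2|t|^{1/2})$. They are therefore indistinguishable in blocks of three observations whose only residual contrast is $\varepsilon_1+(\varepsilon_2+\varepsilon_3)/4$.

## A Appendix

We write $\iota=\sqrt{-1}$, $\mathsf N_v$ for the centred normal distribution with variance $v$, and $\|\tau\|$ for the total mass of $|\tau|$ when $\tau$ is a signed measure. Subscripts that are index sets select coordinates or rows.

### A.1 Predictability

Let $e$ be any random vector. For an index set $S$, let $\mathcal R_S$ be generated by the variables $u'e$ with $X'u=0$ and $u$ vanishing outside $S$. Equivalently, it is generated by the least squares residuals of the sub-sample $S$.

For $i\notin S$ and $t\ne0$, let $\mathcal G_t(S,i)$ be the class of measurable functions $g$ from $\mathbb R^S$ to the closed unit disc with
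$$g(w+X_Sb)=\exp(\iota tx_i'b)g(w)\qquad\text{for all }w,b.$$
Define the *predictability* of observation $i$ from $S$ at frequency $t$ as
$$\pi_t(e;S,i)=\sup_{g\in\mathcal G_t(S,i)}|\mathsf E\{g(e_S)\exp(-\iota te_i)\}|.$$
It is zero if $x_i$ is outside the span of the rows in $S$. Otherwise write $x_i'=a'X_S$, and call $r=e_i-a'e_S$ a prediction error. Each $g$ is then $\exp(\iota ta'w)$ times a function of the residuals. Hence the supremum is attained, and
$$\pi_t(e;S,i)=\mathsf E|\mathsf E\{\exp(\iota tr)|\mathcal R_S\}|. \tag{A.1}$$
If $e$ has independent coordinates, then
$$\pi_t(e;S,i)=|\mathsf E\exp(\iota te_i)|\sup_{g\in\mathcal G_t(S,i)}|\mathsf Eg(e_S)|. \tag{A.2}$$

Take $A,B,C$ from Lemma 2.1 and let $m=\lfloor|C|/2\rfloor$. In Lemmas A.1, A.3 and A.4 we assume $m\ge\alpha n$ for a fixed $\alpha>0$. Draw a uniformly random ordering $i_1,i_2,\dots$ of $C$ and a uniform $k\in\{1,\dots,m\}$, independently of each other and of everything else. They are held fixed inside $\mathsf E$, and "av" denotes the average over them. Revealing observations in random order is related to the pinning argument of Montanari (2008). Put
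$$S_k=A\cup\{i_1,\dots,i_{k-1}\},\qquad\bar\pi_t(e;A,\Omega)=\operatorname{av}\pi_t(e;S_k\setminus\Omega,i_k).$$
We omit $\Omega$ when it is empty. The same definitions and results apply with $B$ in place of $A$.

### A.2 A preliminary lemma

Low frequencies are predictable, whatever the dependence in $e$. Let
$$\Lambda(\delta)=\{2h(\delta)/\alpha\}^{1/2}+2(6\delta/\alpha)^{1/2},$$
which vanishes as $\delta\to0$.

**Lemma A.1** *Let $0<\delta\le1/2$ and $\sum_j\mathsf P(|e_j|>L)\le\delta n$. Let $\Omega$ be a random set, independent of $e$, with mean size at most $\delta n$. Then*
$$\mathsf E_\Omega\bar\pi_t(e;A,\Omega)\ge1-\Lambda(\delta)-|t|L(2^{1+1/\delta}/\alpha)^{1/2}.$$

**Proof of Lemma A.1.** Let $Z=\{j:|e_j|>L\}$ and $\Gamma=2^{1/\delta}$.

1. *Recursive residuals.* Fix the ordering, $\Omega$ and $Z$. Let $\mathcal U_k$ be the space of vectors $u$ with $X'u=0$ that vanish outside $S_{k+1}\setminus(\Omega\cup Z)$. Let $M^k$ be the orthogonal projection on $\mathcal U_k$, and $\mu_k$ its diagonal entry at $i_k$.

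If $\mu_k>0$, let $u_k$ be column $i_k$ of $M^k$ divided by $\mu_k^{1/2}$. This is a unit vector in $\mathcal U_k$, orthogonal to $\mathcal U_{k-1}$, with entry $\mu_k^{1/2}$ at $i_k$. The $u_k$ are orthonormal and vanish on $Z$, so $\sum_k(u_k'e)^2\le nL^2$. Call $k$ *good* if $\mu_k\ge1/(2\Gamma)$, and then put $\tilde r_k=\mu_k^{-1/2}u_k'e$. By the Cauchy–Schwarz inequality,
$$m^{-1}\textstyle\sum_{k\text{ good}}|\tilde r_k|\le L(2\Gamma/\alpha)^{1/2}. \tag{A.3}$$

2. *Most indices are good.* Fix $k$, $\Omega$, $Z$ and the unordered set $D=\{i_1,\dots,i_k\}$. The vectors $u$ with $X'u=0$ that vanish outside $A\cup D$ are those of the form $(-a_D'w,w)$. The projection $M$ on this space therefore has $M_{DD}=(I+a_Da_D')^{-1}$. By (2.3), at most $\delta n$ eigenvalues of $M_{DD}$ are below $1/\Gamma$.

The difference $M-M^k$ is a projection of rank at most $|\Omega\cup Z|$. So $M^k_{DD}$ has at most $\nu=\delta n+|\Omega\cup Z|$ eigenvalues below $1/\Gamma$. Hence $M^k_{DD}\ge(I-\Pi)/\Gamma$ for a projection $\Pi$ of rank at most $\nu$. At most $2\nu$ diagonal entries of $\Pi$ exceed $1/2$.

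Now $i_k$ is uniform on $D$, and $\nu$ has mean at most $3\delta n$. Thus $k$ fails to be good with probability at most $\min(1,6\delta n/k)\le(6\delta n/k)^{1/2}$. The average of this over $k\le m$ is at most $2(6\delta/\alpha)^{1/2}$.

3. *Remove the knowledge of $Z$.* Fix the ordering and $\Omega$, and let $\mathcal A_k=\mathcal R_{S_k\setminus\Omega}$. If $i_k\notin\Omega$ and a prediction error $r_k$ of $i_k$ from $S_k\setminus\Omega$ exists, put $U_k=\exp(\iota tr_k)$. Otherwise put $U_k=0$. Then $U_k$ is $\mathcal A_{k+1}$ measurable, and $\pi_t(e;S_k\setminus\Omega,i_k)\ge\mathsf E|\mathsf E(U_k|\mathcal A_k)|$.

When $k$ is good, $r_k$ exists and $r_k-\tilde r_k$ is measurable with respect to $\mathcal A_k$ and $Z$. So, on that event,
$$|\mathsf E(U_k|\mathcal A_k,Z)|\ge1-|t|\,\mathsf E(|\tilde r_k|\mid\mathcal A_k,Z).$$
By (2.4), dropping $Z$ from the conditioning costs at most $\{2h(\delta)/\alpha\}^{1/2}$ on average. Combine this with (A.3) and item 2. ∎

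### A.3 Auxiliary results

The next lemma passes from low to high frequencies, with constants that do not depend on the dimension. It first finds a predictor that is stable under noise, and then applies Wiener's theorem to its low order terms. The link between noise stability and low order is standard; see O'Donnell (2014).

**Lemma A.2** *Let $\mathsf F$ have a zero-free characteristic function. There is a distribution $\mathsf K$ such that, for every $\delta\in(0,1)$ and $N\in\mathbb N$, there are $c>0$ and $\vartheta\in(0,1]$ with the following property.*

*Let $\mathsf F'\le(1+\vartheta)\mathsf F$, as measures, be a distribution. Let $e$ be i.i.d. $\mathsf F'$, and let $e^+$ be i.i.d. $\mathsf F'*\mathsf K*\mathsf N_1$. Let $\Omega$ contain each index independently with probability $\delta$. Then, for all $X$, $S$, $i$ and $t\neq0$,*
$$\mathsf E_\Omega\pi_t(e^+;S\setminus\Omega,i)\ge1/2\quad\text{implies}\quad\sup_{g\in\mathcal G_{Nt}(S,i)}|\mathsf Eg(e_S)|\ge c.$$

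**Proof of Lemma A.2.**

1. *Construction of $\mathsf K$.* By Wiener's theorem, for all $J,j\in\mathbb N$ there is a finitely supported signed measure $\sigma_{Jj}$ such that
$$\tau_{Jj}=\sigma_{Jj}*\mathsf F*\mathsf N_{1/J}-\mathsf N_{1/J}\qquad\text{satisfies}\qquad\|\tau_{Jj}\|\le2^{-J-j}.$$
Let $\mathsf Q$ be $\mathsf F+\sum_{J,j}|\tau_{Jj}|$, normalized to have mass one. Then $\mathsf F\le2\mathsf Q$ and $|\tau_{Jj}|\le2\mathsf Q$. Let $\mathsf K$ be the convolution of the standard Laplace distribution with $\sum_{l\ge0}2^{-l-1}\mathsf Q^{*l}$. Then $\mathsf Q*\mathsf K\le2\mathsf K$. Also, shifting $\mathsf K$ by $u$ changes its density by a factor of at most $\exp|u|$.

Consequently there is a $C_0\ge1$, depending only on $\mathsf F$, such that
$$\mathsf K/C_0\le\nu\le C_0\mathsf K \tag{A.4}$$
for $\nu=\mathsf K*\mathsf N_v$ and $\nu=\mathsf F'*\mathsf K*\mathsf N_v$, whenever $0\le v\le1$ and $\mathsf F'\le2\mathsf F$.

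Let $T_\tau f(w)=\int f(w+u)\tau(du)$. If $|\tau|*\mathsf K\le b\mathsf K$, the Cauchy–Schwarz inequality gives $\|T_\tau\|^2\le b\|\tau\|$ on $L^2(\mathsf K)$. Note that $|\mathsf F'-\mathsf F|\le\mathsf F$ and $\|\mathsf F'-\mathsf F\|\le2\vartheta$. So each $T_{\sigma_{Jj}}$ is bounded and, for $v\le 1$,
$$\|T_{\mathsf N_v}\|^2\le C_0,\qquad\|T_{\tau_{Jj}}\|^2\le2^{2-J-j},\qquad\|T_{\mathsf F'-\mathsf F}\|^2\le8\vartheta. \tag{A.5}$$

2. *A stable predictor.* Let $c_1=10^{-N}/2$. Choose $J\ge17$ with $N(6/J)^{1/2}\le c_1$, and define $\delta'$ by $(1-\delta')^J=1-\delta$.

Let $w^0$ be $e_S$ plus independent i.i.d. $\mathsf K$ noise. Obtain $w^{l+1}$ from $w^l$ by adding i.i.d. $\mathsf N_{1/J}$ noise and erasing each remaining coordinate independently with probability $\delta'$. A *rule* of frequency $t$ assigns to each erased set $\Omega$ a function in $\mathcal G_t(S\setminus\Omega,i)$. Rules form a convex class. If $g$ is a rule, then $\mathsf E\{g(w^{l+1})|w^l\}$ is a rule applied to $w^l$. Hence
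$$v_l=\inf_g\mathsf E|1-g(w^l)|^2,$$
with the infimum over rules of frequency $t$, is non-decreasing in $l$.

By the hypothesis and (A.2), some rule has $\mathsf Eg(w^J)\ge1/2$. The rule $g/2$ shows that $v_J\le3/4$. So $v_{l+1}-v_l\le1/J$ for some $l<J$. Choose $g_l=g_l(w^l)$ and $g_{l+1}=g_{l+1}(w^{l+1})$ within $1/J$ of the respective infima. Conditioning on $w^l$ shows that $\mathsf E|1-(g_l+g_{l+1})/2|^2\ge v_l$. The parallelogram law then gives
$$\mathsf E|g_l-g_{l+1}|^2\le2(v_l+1/J)+2(v_l+2/J)-4v_l=6/J.$$
Moreover $\|g_{l+1}\|_2\ge1-(3/4+1/J)^{1/2}\ge1/10$.

The rule $\tilde g=g_{l+1}^N$ has frequency $Nt$. It satisfies $\|\tilde g\|_2\ge10^{-N}$ and $\|\tilde g-g_l^N\|_2\le N(6/J)^{1/2}$. Therefore $\|\mathsf E(\tilde g|w^l)\|_2\ge c_1$.

Fix an erased set of $w^l$ conditionally on which this norm is at least $c_1$. Let $S'$ be the remaining indices. Let $f\in\mathcal G_{Nt}(S',i)$ be the average of $\tilde g$ over the next round of erasures. Put
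$$\nu_0=\mathsf K*\mathsf N_{l/J},\qquad\nu_1=\mathsf F'*\nu_0,\qquad\nu_2=\nu_1*\mathsf N_{1/J},\qquad T=T_{\mathsf N_{1/J}},\qquad P=T_{\mathsf F'}T.$$
Norms will refer to the corresponding product measures. We have shown that
$$\|T^{\otimes S'}f\|_{\nu_1}\ge c_1. \tag{A.6}$$

3. *High order terms.* Let $f=\sum_{I\subset S'}f_I$ be the Hoeffding decomposition under $\nu_2$. Write $f=\mathsf E_\Omega\tilde g^\Omega$, where $\Omega$ is now the newly erased set. The component $\tilde g^\Omega_I$ vanishes unless $\Omega\cap I$ is empty. By the Cauchy–Schwarz inequality, $\|f_I\|^2_{\nu_2}\le(1-\delta')^{|I|}\mathsf E_\Omega\|\tilde g_I^\Omega\|^2_{\nu_2}$. Hence, for any $D\in\mathbb N$,
$$\textstyle\sum_{|I|>D}\|f_I\|_{\nu_2}^2\le(1-\delta')^D. \tag{A.7}$$
Choose $D$ so that this is at most $c_1^2/4$.

4. *Low order terms.* Let $\theta\in(0,1)$ and $\sigma=\sigma_{Jj}$. We have
$$T_\sigma P-T=T_{\tau_{Jj}}+T_\sigma T_{\mathsf F'-\mathsf F}T.$$
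By (A.5), this has norm at most $\theta$ on $L^2(\mathsf K)$ if we take $j$ large and then $\vartheta$ small. For $|I|\le D$, telescoping gives $\|(T_\sigma P)^{\otimes I}-T^{\otimes I}\|\le D\theta(C_0+1)^D$. Changing measures by (A.4), we get
$$\|T^{\otimes I}f_I\|_{\nu_1}\le C_1\|P^{\otimes I}f_I\|_{\nu_0}+C_2\theta\|f_I\|_{\nu_2}. \tag{A.8}$$
Here $C_1=C_0^D\max(1,\|T_\sigma\|)^D$, while $C_2=DC_0^D(C_0+1)^D$ does not depend on $\theta$.

5. *Conclusion.* The operator $T$ is a conditional expectation from $L^2(\nu_2)$ to $L^2(\nu_1)$, and $P$ is one from $L^2(\nu_2)$ to $L^2(\nu_0)$. Their tensor powers are therefore contractions that preserve Hoeffding decompositions. Summing squares in (A.6)–(A.8) gives
$$c_1^2\le c_1^2/4+2C_1^2\|P^{\otimes S'}f\|_{\nu_0}^2+2C_2^2\theta^2.$$
Choose $\theta$ so that the last term is at most $c_1^2/4$. Then $|P^{\otimes S'}f(z)|\ge c_1/(2C_1)$ at some point $z$. The function $g(w)=T^{\otimes S'}f(w_{S'}+z)$ belongs to $\mathcal G_{Nt}(S,i)$, and $\mathsf Eg(e_S)=P^{\otimes S'}f(z)$. All constants depend only on $\mathsf F$, $\delta$ and $N$. ∎

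Predictability at high frequencies persists when the errors are only close to i.i.d. in entropy.

**Lemma A.3** *Let $\mathsf F$ have a zero-free characteristic function, and let $s\ne0$. There are $c,\lambda>0$, depending only on $\mathsf F$, $s$ and $\alpha$, such that $\mathsf{KL}(e\|\mathsf F^n)\le\lambda n$ implies $\bar\pi_s(e;A)\ge c$.*

**Proof of Lemma A.3.**

1. *Constants.* Apply Lemma A.2 to $\mathsf F_1=\mathsf F*\mathsf N_1$, whose characteristic function we denote $\varphi_1$, to obtain $\mathsf K$. Choose $\delta\le\alpha/2$ with $\Lambda(\delta)\le1/8$. Choose $L_1$ so that $\mathsf F'*\mathsf K*\mathsf N_1$ has mass at most $\delta$ outside $[-L_1,L_1]$ whenever $\mathsf F'\le2\mathsf F_1$. Choose $N$ so that, for $t=s/N$ and $L=L_1$, the last term in Lemma A.1 is at most $1/8$.

Let $c_0,\vartheta$ be the constants of Lemma A.2 for $\delta/2$ and $N$. We may assume $\vartheta\le|\varphi_1(s)|/4$. Put $c_2=c_0|\varphi_1(s)|/2$.

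Let $q$ be the mass of $\mathsf F$ outside $[-L,L]$, and let $\mathsf F_L$ be $\mathsf F$ conditioned on that interval. Put $\mathsf F'=\mathsf F_L*\mathsf N_1$ and $q'=q+(\lambda/2)^{1/2}$. Take $L$ large and $\lambda$ small, so that $\mathsf F'\le(1+\vartheta)\mathsf F_1$ and $q'\le\delta/2$. By (2.5), the set $Z=\{j:|e_j|>L\}$ has $\mathsf E|Z|\le nq'$.

2. *Side information that restores independence.* By the chain rule, the relative entropy of the law of $e_{Z^c}$ given $Z$, with respect to the product of $\mathsf F_L$, has mean at most $\lambda n$. Apply (2.5) conditionally on $Z$. This gives $e^\circ$, which is i.i.d. $\mathsf F_L$ on $Z^c$ given $Z$ and differs there from $e$ in at most $n(\lambda/2)^{1/2}$ coordinates on average. Each difference is at most $2L$ in absolute value.

Let $\xi$ be an independent standard normal vector, and put
$$\zeta=(e^\circ-e+\xi)_{Z^c},\qquad Y=(Z,\zeta),\qquad e^*=e_{Z^c}+\zeta.$$
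Given $Z$, the vector $e^*$ is i.i.d. $\mathsf F'$. Comparing $\zeta$ with $\xi_{Z^c}$ in relative entropy gives
$$\mathsf I(e;Y)\le n\{h(q')+2L^2(\lambda/2)^{1/2}\}. \tag{A.9}$$

3. *Predictability given $Y$.* Let $\tilde e$ be i.i.d. $\mathsf F'$ and let $e^+$ be i.i.d. $\mathsf F'*\mathsf K*\mathsf N_1$. Let $\Omega$ contain each index with probability $\delta/2$, as in Lemma A.2. Take these independent of each other and of $Z$.

Lemma A.1, with the omitted set $Z\cup\Omega$, shows that $\pi_t\{e^+;S_k\setminus(Z\cup\Omega),i_k\}$ has overall mean at least $3/4$. So, with probability at least $1/2$ over $Z$, the ordering and $k$, its mean over $\Omega$ is at least $1/2$. In that case Lemma A.2 and (A.2) give $\pi_s(\tilde e;S_k\setminus Z,i_k)\ge c_2$. The probability that $i_k\in Z$ is at most $q'/\alpha\le1/4$.

Let $r_k$ be the prediction error of $e_{i_k}$ from $A$. If $i_k\notin Z$ and $g\in\mathcal G_s(S_k\setminus Z,i_k)$, then $g(e^*_{S_k\setminus Z})\exp(-\iota se^*_{i_k})$ equals $\exp(-\iota sr_k)$ times a function of $Y$ and $\mathcal R_{S_k}$ of modulus at most one. Choose the optimal $g$ for each value of $Z$. This gives
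$$\operatorname{av}\mathsf E|\mathsf E\{\exp(\iota sr_k)|\mathcal R_{S_k},Y\}|\ge c_2/4.$$

4. *Remove $Y$.* By (2.4), (A.1) and (A.9),
$$\bar\pi_s(e;A)\ge c_2/4-[2\{h(q')+2L^2(\lambda/2)^{1/2}\}/\alpha]^{1/2}.$$
The constant $c_2$ does not depend on $L$ or $\lambda$. Take $L$ large, and then $\lambda$ small, to make the right hand side at least $c_2/8$. ∎

**Lemma A.4** *Consider a sequence of designs with $n\to\infty$ and $m\ge\alpha n$. Let $\mathsf F$ be fixed and $\mathsf G_n$ arbitrary. Suppose there are random vectors $e,e'$ with*
$$e-e'\in V,\qquad\mathsf{KL}(e\|\mathsf F^n)=\mathrm o(n),\qquad\mathsf{KL}(e'\|\mathsf G_n^n)=\mathrm o(n).$$
*Then, along a subsequence, translates of $\mathsf G_n$ converge weakly to a distribution whose characteristic function equals $\varphi$ near zero. If $\varphi$ has no zeros, the limit is $\mathsf F$.*

**Proof of Lemma A.4.** Let $\chi_n$ be the characteristic function of $\mathsf G_n$, and fix $s,t\ne0$.

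1. *Two predictors.* Draw an independent uniform $l\in\{1,\dots,m\}$ and include it in av. Let $S'$ consist of $B$ and the last $l-1$ elements of the ordering. Then $S'$ is disjoint from $S_{m+1}$, and $\operatorname{av}\pi_t(e;S',i_k)=\bar\pi_t(e;B)$.

Write $i=i_k$. Choose $g\in\mathcal G_t(S',i)$ attaining $\pi_t(e;S',i)$, and let $\bar g$ be its complex conjugate. Define
$$f=\exp(-\iota s\textstyle\sum_{j\in A}a_{ij}e_j),\quad f'=\bar g(e_{S'}),\quad U=\exp(\iota se_i)f,\quad U'=\exp(\iota te_i)f'.$$
Write $\langle\cdot\rangle=\mathsf E(\cdot|\mathcal R_{S_k})$. Since $e-e'\in V$, the variables $U,U'$ and the $\sigma$-field $\mathcal R_{S_k}$ are unchanged when $e$ is replaced by $e'$. By (A.1) and Jensen's inequality,
$$\operatorname{av}\mathsf E|\langle U\rangle|=\bar\pi_s(e;A),\qquad\operatorname{av}\mathsf E|\langle U'\rangle|\ge\bar\pi_t(e;B). \tag{A.10}$$

2. *An approximate Kotlarski identity.* Write $\approx$ when $\operatorname{av}\mathsf E$ of the absolute difference tends to zero. Fix the ordering and $l$. By the chain rule, the mean relative entropies of the law of $e_{i_k}$ given $e_{S_k\cup S'}$, with respect to $\mathsf F$, sum over $k$ to at most $\mathsf{KL}(e\|\mathsf F^n)$. Pinsker's inequality gives $\mathsf E\{\exp(\iota ue_i)|e_{S_k\cup S'}\}\approx\varphi(u)$ for each $u$. Hence
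$$\langle UU'\rangle\approx\varphi(s+t)\langle ff'\rangle,\qquad\langle Uf'\rangle\approx\varphi(s)\langle ff'\rangle,\qquad\langle U'\rangle\approx\varphi(t)\langle f'\rangle. \tag{A.11}$$
Next, $\mathsf I(e_{S_{m+1}};e_{S'})\le\mathsf{KL}(e\|\mathsf F^n)$. Apply (2.4) to the vector $e_{S_{m+1}}$ with $Y=e_{S'}$. This gives $\mathsf E(U|\mathcal R_{S_k},e_{S'})\approx\langle U\rangle$, and so $\langle Uf'\rangle\approx\langle U\rangle\langle f'\rangle$. Combining with (A.11),
$$\varphi(s)\varphi(t)\langle UU'\rangle\approx\varphi(s+t)\langle U\rangle\langle U'\rangle.$$
The same argument for $e'$ gives the same relation with $\chi_n$ in place of $\varphi$. Eliminate $\langle UU'\rangle$ between the two relations, and put
$$b_n(s,t)=|\chi_n(s)\chi_n(t)\varphi(s+t)-\varphi(s)\varphi(t)\chi_n(s+t)|.$$
We obtain $b_n(s,t)\operatorname{av}\mathsf E|\langle U\rangle\langle U'\rangle|\to0$. Since $xy\ge x+y-1$ on $[0,1]^2$, (A.10) shows that
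$$b_n(s,t)\to0\qquad\text{whenever}\qquad\liminf\{\bar\pi_s(e;A)+\bar\pi_t(e;B)\}>1. \tag{A.12}$$

3. *Tightness.* By (2.5) and Lemma A.1, for each $\eta>0$ there is a $t_\eta>0$ such that $\bar\pi_t(e;A)$ and $\bar\pi_t(e;B)$ have lower limits at least $1-\eta$ for $0<|t|\le t_\eta$. The last relation in (A.11), applied to $e'$, and (A.10) give $\liminf|\chi_n(t)|\ge1-\eta$ for these $t$.

By the truncation inequality for characteristic functions and Fatou's lemma, the symmetrizations of $\mathsf G_n$ are tight. Hence so are the $\mathsf G_n$ centred at their medians. Centring does not change $b_n$. Pass to a weakly convergent subsequence, and let $\chi$ be the characteristic function of the limit.

4. *Solve the equation.* Let $R=\chi/\varphi$ where $\varphi\ne0$. By (A.12) with $\eta=1/4$, we have $R(s+t)=R(s)R(t)$ for all small $s,t$. The function $R$ is continuous near zero, $R(0)=1$, and $R(-t)$ is the conjugate of $R(t)$. So $R(t)=\exp(\iota\mu t)$ near zero for some real $\mu$. After a further translation, $R=1$ near zero.

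Now suppose $\varphi$ has no zeros, and fix $s\ne0$. Lemma A.3 gives $\liminf\bar\pi_s(e;A)\ge c>0$. By (A.12) with $\eta=c/2$, we have $R(s+t)=R(s)R(t)=R(s)$ for all sufficiently small $t$. Thus $R$ is locally constant on $\mathbb R$, so $R\equiv1$. ∎

The lower bounds use the following reduction.

**Lemma A.5** *Suppose $d(\mathsf F,\mathsf G)>2\eta$. Suppose the laws of the least squares residual vector under $\mathsf F$ and $\mathsf G$ are within total variation distance $\tau$. Then, for any estimator and under one of the two distributions, the supremum over $\beta$ of the probability of an error exceeding $\eta$ is at least $(1-\tau)/2$.*

**Proof of Lemma A.5.** Couple $\varepsilon\sim\mathsf F^n$ and $\varepsilon'\sim\mathsf G^n$ so that, with probability at least $1-\tau$, we have $\varepsilon-\varepsilon'=Xb$ for a random $b$. Draw $\beta$ independently with i.i.d. $\mathsf N_v$ coordinates. For each $b$, the total variation distance between $\beta+b$ and $\beta$ vanishes as $v\to\infty$. So the distance between $X\beta+\varepsilon$ and $X\beta+\varepsilon'$ has upper limit at most $\tau$. No estimate is within $\eta$ of both $\mathsf F$ and $\mathsf G$, and the claim follows. ∎

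### A.4 Proof of main results

**Proof of Theorem 3.1.** If the claim fails, there is a sequence of sample sizes $n\to\infty$, designs and distributions $\mathsf G_n$ with $W_X(\mathsf F,\mathsf G_n)\to0$ and $d(\mathsf F,\mathsf G_n)>\eta$. Choose a coupling of $\varepsilon\sim\mathsf F^n$ and $\varepsilon'\sim\mathsf G_n^n$, and a random $v\in V$, such that $w=\varepsilon-\varepsilon'-v$ satisfies $\mathsf E\|w\|_*\to0$. Measurability is ensured by taking $v$ from a countable dense subset of $V$.

1. *Smoothing, in cases (i) and (ii).* Given $\varepsilon,\varepsilon',v$, draw independent pairs $(\xi_j,\xi_j')$ with standard normal marginals, such that $\xi'_j\ne\xi_j+w_j$ has probability at most $\min(|w_j|,1)$. Then $e=\varepsilon+\xi$ is i.i.d. $\mathsf F*\mathsf N_1$, and $e'=\varepsilon'+\xi'$ is i.i.d. $\mathsf G_n*\mathsf N_1$. Moreover, $e-e'$ agrees with $v$ outside a random set $Z$ with $\mathsf E|Z|=\mathrm o(n)$. The entropy of $Z$ is $\mathrm o(n)$.

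2. *Conditioning.* The relative entropy of the law of $e$ given $Z$, with respect to the law of $e$, has mean $\mathsf I(e;Z)=\mathrm o(n)$. The same holds for $e'$. So $Z$ has a value, of size $\mathrm o(n)$, for which both relative entropies are $\mathrm o(n)$. Condition on this value and delete the corresponding rows.

Since $\limsup p_n/n<1/2$, Lemma 2.1 gives the reduced designs a split with $m\ge\alpha n$, for some $\alpha>0$ and all large $n$. Lemma A.4 therefore applies to $\mathsf F*\mathsf N_1$ and $\mathsf G_n*\mathsf N_1$.

3. *Conclusion in cases (i) and (ii).* Divide by the normal characteristic function and use Lévy's continuity theorem. Along a subsequence, translates of $\mathsf G_n$ converge to a distribution $\mathsf G$ whose characteristic function equals $\varphi$ near zero. In case (i) it equals $\varphi$ everywhere. In case (ii), $\mathsf G$ has the same moments as $\mathsf F$. Either way $\mathsf G=\mathsf F$, a contradiction.

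4. *Case (iii).* The sets $\{(i,u):u-x_i'b\le c\}$, indexed by $b$ and $c$, have Vapnik–Chervonenkis dimension at most $p_n+2$. Symmetrization and the entropy bound for such classes (van der Vaart and Wellner, 1996) give
$$\mathsf E\sup_{b,c}\big|n^{-1}\textstyle\sum_{i=1}^n\{1_{(\varepsilon_i-x_i'b\le c)}-\mathsf F(c+x_i'b)\}\big|=\mathrm O[\{(p_n+2)/n\}^{1/2}].$$
The constant is universal, so the same bound holds for $\varepsilon'$ and $\mathsf G_n$. Choose realizations along which both suprema and $\|w\|_*$ tend to zero.

Let $\mathsf H_n$ be the empirical distribution of the coordinates of $v$, and $\mathsf H_n^-$ its mirror image. The Lévy distance between $\mathsf F*\mathsf H_n^-$ and $\mathsf G_n$ tends to zero. So does that between $\mathsf G_n*\mathsf H_n$ and $\mathsf F$. Hence $\mathsf F*\mathsf H_n^-*\mathsf H_n\to\mathsf F$ weakly. Since $\varphi\ne0$ near zero, $\mathsf H_n^-*\mathsf H_n$ converges to the point mass at zero. Thus $\mathsf H_n$ concentrates at its median, and $d(\mathsf F,\mathsf G_n)\to0$. This is a contradiction. ∎

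**Proof of Theorem 3.2.** Changing one coordinate changes $f_{jl}$ by at most $1/n$. By the inequality of McDiarmid (1989),
$$\max_{j,l\le n}|f_{jl}(\varepsilon)-\mathsf E_{\mathsf F}f_{jl}(\varepsilon)|\le u$$
with the stated probability. Also $|f_{jl}(y+\omega)-f_{jl}(\varepsilon)|\le\|\omega\|_*$. Let $k$ attain $\rho_n(\mathsf F)$. On the above event,
$$\Delta_k(y+\omega)\le\|\omega\|_*+u+\rho_n(\mathsf F).$$
Using the function $f_{\hat kk}$, we get $W_X(\mathsf G_{\hat k},\mathsf G_k)\le\Delta_{\hat k}+\Delta_k\le2\Delta_k$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.4.** Sufficiency follows from Theorem 3.3. For necessity, suppose first that $\limsup p_n/n\ge1/2$.

1. *The distributions for (a).* For increasing $R_r$, to be chosen below, let
$$\mathsf F=\tfrac13\mathsf N_1+\tfrac16\mathsf N_1(\cdot-1)+\textstyle\sum_{r\ge1}2^{-r-1}\mathsf N_{R_r^2},$$
and let $\mathsf G$ be its mirror image. Say that an error has *level* $r$ if it is drawn from the $r$th term of the sum, and level zero otherwise.

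We have $\operatorname{Re}\varphi>0$, so neither characteristic function has zeros. If $\mathsf G$ were a translate of $\mathsf F$, the continuous argument of $\varphi$ would be linear. Being bounded, it would be zero. But $\operatorname{Im}\varphi(t)=\exp(-t^2/2)\sin(t)/6$. Hence $d(\mathsf F,\mathsf G)>0$.

2. *The designs.* Let $N=\max(0,\lceil n/2\rceil-p_n)$, so that $N/n\to0$ along a subsequence. Along it, define
$$V=\{v:v_{2j-1}=v_{2j}\text{ for }j\le n/2,\quad\textstyle\sum_{j\le n/2}j^lv_{2j}=0\text{ for }0\le l<N\}.$$
For large $n$, this space has dimension $\lceil n/2\rceil-N\le p_n$.

Fix $r$, and let $H$ be the set of indices with level at least $r$. Each pair $\{2j-1,2j\}$ lies inside $H$ with probability $4^{-r}$. Choose $n=n_r>n_{r-1}$ in the subsequence so that, with probability at least $1-1/r$, at least $N$ pairs lie inside $H$. This choice does not involve the constants $R_1,R_2,\dots$.

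3. *A coupling.* Let $\varepsilon\sim\mathsf F^n$, and define $\varepsilon^\dagger$ as follows. On $H$, let $\varepsilon^\dagger_i=\varepsilon_i$. On a pair disjoint from $H$, swap the two errors and change their signs. On all other indices, change the sign. Then $\varepsilon^\dagger\sim\mathsf G^n$.

The difference $z=\varepsilon-\varepsilon^\dagger$ vanishes on $H$ and is constant on each pair disjoint from $H$. It depends only on $H$ and the errors outside $H$. Its mean Euclidean norm $\mathsf E|z|$ has a finite bound that depends only on $n_r$ and $R_1,\dots,R_{r-1}$.

Suppose at least $N$ pairs lie inside $H$. Then some $v\in V$ agrees with $z$ outside $H$. To construct it, extend $z$ to be constant on the pairs that meet $H$ in one index, and solve a Vandermonde system on $N$ pairs inside $H$. This gives $|z-v|\le C_r|z|$, where $C_r$ depends only on the design.

Now $\varepsilon-v=\varepsilon^\dagger+(z-v)$, where $z-v$ is supported on $H$. Given the levels and the errors outside $H$, the errors on $H$ are independent centred normal variables with standard deviations at least $R_r$. So the shift by $z-v$ changes their law by at most $C_r|z|/R_r$ in total variation.

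Choose the $R_r$ recursively so that $C_r\mathsf E|z|/R_r\le1/r$. Since $\varepsilon$ and $\varepsilon-v$ have the same residuals, the two residual laws at $n=n_r$ are within $2/r$ in total variation. Lemma A.5 shows that the class in (a) is not estimable.

4. *Necessity in (b).* Suppose $\limsup p_n/n>1/k$ for an integer $k$. For infinitely many $n$ we can use a design with one dummy per group and groups of size at most $k$.

Let $f$ be the density with characteristic function $\psi(t)=\max(1-|t|,0)$. Put $\ell=k+1$ and $f_\pm(u)=f(u)\{1\pm\cos(\ell u)\}$. These are densities, with characteristic functions
$$\varphi_\pm(t)=\psi(t)\pm\{\psi(t-\ell)+\psi(t+\ell)\}/2.$$
They agree near zero and differ at $\ell$, so the distributions are not translates.

The law of the residuals in a group is determined by $\prod_j\varphi_\pm(t_j)$ for $\sum_jt_j=0$. Expand the product. A non-zero term has $|t_j-m_j\ell|<1$ for some $m_j\in\{-1,0,1\}$. Thus $\ell|\sum_jm_j|<k$, which forces $\sum_jm_j=0$. The number of non-zero $m_j$ is then even, so the signs cancel. The two residual laws coincide, and Lemma A.5 applies with $\tau=0$. ∎

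### A.5 Proofs of application results

**Proof of Theorem 4.1.** Suppose $d(\mathsf F,\mathsf G_n)\to0$ for a deterministic sequence. Then translates of $\mathsf G_n$ converge weakly to $\mathsf F$. Their medians converge to zero, by uniqueness of the median of $\mathsf F$. So the median-centred $\mathsf G_n$ converge to $\mathsf F$, and the convergence is uniform because $\mathsf F$ is continuous. Together with Theorem 3.3, this gives (a).

For (b), integration by parts and (a) give $\hat\tau^c_q-\tau_q^c=\mathrm o_{\mathsf P}(1)$ uniformly in $c\le c_1$. It remains to prove (b) with $\tau_q^c$ in place of $\hat\tau_q^c$. Split the weights and the marks into positive and negative parts. Each resulting sum is monotone in $c$, with variance $\mathrm O(1/n)$ and an expectation that is equicontinuous in $c$. Chebyshev's inequality on a finite grid gives the claim.

For (c), part (a) and continuity show that the mass of $\mathsf F$ outside $[-\hat c,\hat c]$ tends to $\gamma$ in probability. Apply the classical Glivenko–Cantelli theorem to the errors. ∎

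**Proof of Theorem 4.2.** The level follows from Theorem 3.2 with $u=u_n$. Under an alternative $\mathsf F$, the same theorem gives $W_X(\mathsf F,\hat{\mathsf F}_n)=\mathrm o_{\mathsf P}(1)$. By compactness, the critical values tend to zero uniformly on $\mathcal F_0$.

It remains to show that $\inf_{\mathsf F_0\in\mathcal F_0}W_X(\mathsf F_0,\mathsf F)$ stays away from zero. Otherwise, compactness and $W_X\le\rho$ give a fixed $\mathsf F_0\in\mathcal F_0$ with $W_X(\mathsf F_0,\mathsf F)\to0$ along a subsequence. Theorem 3.1, applied to $\mathsf F_0$, then gives $d(\mathsf F_0,\mathsf F)=0$, which is excluded. ∎
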